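# ONE SUM AND THE LEARNING BOUNDARY: A SHORT PROOF OF THE PLANTED k-SAT WINDOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner with unlimited computation can identify a hidden target only as often as its observations allow. Anonymous (2026) determined this limit for planted $k$-SAT. With $m=\frac{n(2^k-1)}{k}(\ln n+x+o(1))$ clauses, the satisfying assignments form a subcube of asymptotically Poisson dimension, except with probability $O(\ln n/n)$. Uniqueness and optimal recovery then have limiting probabilities $\exp(-e^{-x})$ and $\exp(-e^{-x}/2)$. We give a short, self-contained proof of this theorem, including its error rate, both tails, and its extension to non-uniform coverage. The subcube structure and the Poisson law both reduce to the boundedness of one sum over assignments. The Cauchy–Schwarz and Bernoulli inequalities bound that sum at all Hamming distances at once. The proof has one lemma and treats uniform and weighted formulas together.

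## 1 INTRODUCTION

Exact recovery from constraints is limited by the candidates that the constraints leave standing. When these candidates are equally likely, the best a learner can do is to guess among them. Locating the learning boundary therefore requires a description of all survivors, including those far from the target.

In planted $k$-SAT, the target is an assignment $\sigma\in\{0,1\}^n$ and the observations are random clauses that it satisfies. Eliminating the $n$ neighbours of $\sigma$ is a coupon-collection problem. Anonymous (2026), called the *source paper* below, proved that these neighbours determine the whole solution set in the critical window. With high probability, an assignment survives exactly when each of its flips survives separately.

To our knowledge, the source paper contains the only earlier proof. It distinguishes three kinds of failure and bounds two of them by negative association over three ranges of Hamming distance. It then reworks the estimates for weighted variables. For clauses of growing width, Liu & Zhao (2026) compare joint and separate flips more directly, at each fixed distance from $\sigma$. App. A details what we take from these works.

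We show that for fixed width this direct comparison can be summed over all $2^n$ assignments, with no truncation. Our contributions are as follows.

- We bound the expected number of solutions at distance $r$ by one summable expression, valid for every $1\le r\le n$ (Lem. C.1). This is the new step.
- We derive the subcube structure and the Poisson law from that bound, obtaining Thms. 4.1 to 4.3 and Cor. C.11 of the source paper at full strength.
- The same proof covers every scope law within a constant factor of uniform, whether or not it has product form.

## 2 The Exact-Recovery Window in Planted k-SAT

### 2.1 Model and Window

Fix $k\ge2$ and let $\sigma$ be uniform on $\{0,1\}^n$. Given $\sigma$, we observe $m$ independent clauses. Each has a *scope* $S$, drawn from a law $\nu$ on the $k$-subsets of $[n]$, and a *forbidden pattern* $f$, uniform on $\{0,1\}^S\setminus\{\sigma|_S\}$. An assignment violates the clause if it equals $f$ on $S$. In the *uniform model*, $\nu$ is uniform.

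Let $D=\{j\in S:f_j\ne\sigma_j\}$. Given $S$ and $\sigma$, this is a uniform nonempty subset of $S$. If $\tau_A$ denotes $\sigma$ with the coordinates in $A$ flipped, then

$$\tau_A\text{ violates the clause}\iff D=A\cap S. \tag{1}$$

Write $\mathcal S$ for the set of assignments satisfying all clauses, and put

$$F=\{i:\tau_{\{i\}}\in\mathcal S\},\qquad W=|F|,\qquad \mathcal C=\{\tau_A:A\subseteq F\}.$$

One clause eliminates the flip of $i$ with probability $q_i=\mathbb P(i\in S)/(2^k-1)$. The position in the window is measured by the *occupancy clock*

$$\Lambda_m=\mathbb EW=\sum_i(1-q_i)^m .$$

In the uniform model $q_i=q_1=k/[n(2^k-1)]$, so $\Lambda_m=e^{-x_n}$, where

$$x_n=m\widetilde q_1-\ln n,\qquad \widetilde q_1=-\ln(1-q_1).$$

Since $\widetilde q_1=q_1+O(n^{-2})$, the condition $x_n\to x\in\mathbb R$ is equivalent to $m=\frac{n(2^k-1)}{k}(\ln n+x+o(1))$.

### 2.2 Subcube Geometry, Uniqueness, and Recovery

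The two theorems of this subsection are due to the source paper. The first describes the solution set.

**Theorem 2.1** (Subcube structure)**.** *In the uniform model, if $x_n\to x\in\mathbb R$, then*

$$\mathbb P(\mathcal S=\mathcal C)=1-O_{k,x}\Big(\frac{\ln n}{n}\Big),$$

*and both $W$ and $\log_2|\mathcal S|$ converge in distribution to $\mathrm{Poisson}(e^{-x})$.*

The proof is in App. C.3. The second theorem gives the consequences for learning. *Bayes success* is the largest probability with which an estimator outputs $\sigma$ under the uniform prior. *Minimax success* is the largest success probability that an estimator can guarantee for every $\sigma$. Set

$$\mathrm{Uniq}_m=\mathbb P(|\mathcal S|=1),\qquad \mathrm{Succ}_m=\mathbb E[1/|\mathcal S|].$$

**Theorem 2.2** (Uniqueness and recovery)**.** *In the uniform model, Bayes and minimax success both equal $\mathrm{Succ}_m$. If $x_n\to x\in[-\infty,+\infty]$, then*

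$$\mathrm{Uniq}_m\to\exp(-e^{-x}),\qquad \mathrm{Succ}_m\to\exp(-e^{-x}/2).$$

*For an arbitrary sequence $m(n)$, $\mathrm{Succ}_m\to1$ if and only if $x_n\to+\infty$. Reaching any fixed level in $(0,1)$ takes $(1+o(1))\ln2\,(2^k-1)n/k$ more clauses for uniqueness than for recovery.*

The proof is in App. C.4. By the definition of Bayes success, $\mathrm{Succ}_m$ also bounds the prior-average success of every estimator.

### 2.3 Non-Uniform Coordinate Coverage

Call $\nu$ *$B$-balanced* if every $k$-set has probability between $B^{-1}\binom nk^{-1}$ and $B\binom nk^{-1}$. The uniform law is $1$-balanced. The source paper treats the laws $\nu(S)\propto\prod_{i\in S}w_i$ with $0<c\le w_i\le C$. These are $(C/c)^k$-balanced, because any two of their scope probabilities have ratio at most $(C/c)^k$.

**Theorem 2.3** (Heterogeneous coverage window)**.** *Fix $k\ge2$ and $B\ge1$. Suppose the scope law is $B$-balanced for each $n$, and $\Lambda_m\to\mu\in[0,\infty]$.*

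*(a) If $0<\mu<\infty$, then $\mathbb P(\mathcal S\ne\mathcal C)=O_{k,B,\mu}(\ln n/n)$, and both $W$ and $\log_2|\mathcal S|$ converge in distribution to $\mathrm{Poisson}(\mu)$.*

*(b) Bayes and minimax success both equal $\mathrm{Succ}_m$. Moreover, $\mathrm{Uniq}_m\to e^{-\mu}$ and $\mathrm{Succ}_m\to e^{-\mu/2}$.*

App. C works in this generality throughout. The uniform model is the case $B=1$, $\mu=e^{-x}$.

## 3 One Sum Behind the Window

Let $q_A$ be the probability that $\tau_A$ violates one clause. The proof rests on

$$T=\sum_{A\subseteq[n]}|A|^2e^{-mq_A}. \tag{2}$$

A clause can distinguish flipping $A$ jointly from flipping its coordinates separately only if it contains two coordinates of $A$. This has probability $O(|A|^2/n^2)$, which leads to $\mathbb P(\mathcal S\ne\mathcal C)=O(mT/n^2)$. Treating the single flips as independent changes the generating function of $W$ by $O(mT/n^2)$ as well. Since $m=\Theta(n\ln n)$, it suffices to show that $T=O(1)$. Tab. 1 compares the resulting proof with the original.

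Table 1: Ingredients of the two proofs.

| Step | Source paper | This paper |
|---|---|---|
| Failure of $\mathcal S=\mathcal C$ | Complete survivors, partial survivors, multi-pattern violations | One union bound |
| Dependence between coordinates | Negative association of conditioned multinomial counts | Independence of clauses suffices |
| Hamming distances | Three ranges with separate estimates | One estimate |
| Weighted scopes | Second pass, using elementary symmetric polynomials | Same proof |
| Supporting lemmas | Eight (their C.7–C.10 and C.14–C.17) | One |

## 4 Conclusion

The planted $k$-SAT window follows from a first-moment bound that is uniform in the Hamming distance. That bound shows both that the surviving single flips generate the solution set and that their number is asymptotically Poisson. The uniqueness and recovery curves are then two values of the Poisson generating function. Limitations are discussed in App. D.

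## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## A Related Work

**Planted constraint satisfaction.** The window theorems, including the case of product weights, belong to the source paper. From it we also take the encoding (1), the exact survival probabilities, the occupancy clock, the flat posterior, and the monotonicity argument for the tails. All the facts we use are proved here. As the source paper recounts, Motoki & Uehara (1999) found the first-order uniqueness threshold for $k=3$, and Friedrich et al. (2021) gave a first-order sufficient condition for non-uniform formulas.

**Cubes of solutions.** The closest method is that of Liu & Zhao (2026). For width $k=\log_2n+O(1)$ and $\Theta(n^2)$ clauses, they prove a Poisson limit for $W$ and show that $\mathcal C\subseteq\mathcal S$ with high probability. Our bound (7) is the comparison in their Lem. 4.2, which they apply to sets of fixed size. The expansion of the generating function of $W$ appears in their Lem. 4.1 and in App. D of the source paper. Their cube theorem does not cover fixed $k$ and does not assert $\mathcal S=\mathcal C$.

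**First moments over Hamming distances.** Feige et al. (2009, Sec. 3), Liu & Zhao (2026, Lem. 3.2), and the source paper each count planted solutions by dividing the distances into ranges. Lem. C.1 avoids this division in the present regime. Its first step is the second-moment inequality of Chung & Erdős (1952). We have not seen the resulting all-distance bound elsewhere.

**Coverage.** The pattern in which a Poisson number of local obstructions decides a global property goes back to the connectivity theorem of Erdős & Rényi (1959). Schilling & Henze (2021) prove Poisson limits for coupon collection in groups. Inequality (5) and the fact that a Bayes rule with constant risk is minimax are classical.

## B Notation and Conventions

Limits are taken as $n\to\infty$, possibly along a subsequence, and asymptotic bounds hold for all sufficiently large $n$. Implied constants depend only on $k$, $B$, and $\mu$. Estimators may be randomized. We use $e^{-\infty}=0$, $e^{\infty}=\infty$, and $0^0=1$.

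## C Proofs

Throughout, the scope law is $B$-balanced and $K=2^kB^2$.

### C.1 Survival Probabilities

A uniform scope contains a given coordinate with probability $k/n$, and a given pair with probability at most $k^2/n^2$. A balanced law changes each probability by a factor of at most $B$. Hence, for $i\ne j$,

$$\frac1{Kn}\le q_i\le\mathbb P(i\in S)\le\frac Kn,\qquad \mathbb P(j\in S\mid i\in S)\le\frac Kn. \tag{3}$$

For $A\subseteq[n]$, consider two events for a single clause,

$$V_A=\{D=A\cap S\},\qquad U_A=\{D=\{i\}\text{ for some }i\in A\}.$$

By (1), $\tau_A\in\mathcal S$ exactly when $V_A$ occurs for no clause. Likewise $\tau_A\in\mathcal C$, that is $A\subseteq F$, exactly when $U_A$ occurs for no clause. Their probabilities are

$$q_A=\mathbb P(V_A)=\frac{\mathbb P(A\cap S\ne\varnothing)}{2^k-1},\qquad s_A:=\mathbb P(U_A)=\sum_{i\in A}q_i=\frac{\mathbb E|A\cap S|}{2^k-1}. \tag{4}$$

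In particular, $q_A\le s_A$ and $q_A\le\frac13$. Put $p_i=e^{-mq_i}$ and $\lambda=\sum_ip_i$. We pass between powers and exponentials using

$$0\le e^{-ms}-(1-s)^m\le ms^2e^{-ms}\qquad(0\le s\le1), \tag{5}$$

which follows from $1\ge[e^s(1-s)]^m\ge(1-s^2)^m\ge1-ms^2$.

### C.2 One Bound for Every Hamming Distance (Lemma C.1)

**Lemma C.1** (All-distance bound)**.** *For every $m$ and every $1\le r\le n$,*

$$\sum_{|A|=r}e^{-mq_A}\le\left(\frac{e(\lambda+K)}{r^{1/(K+1)}}\right)^{r}.$$

*Proof.* Let $\theta=n/(n+Kr)$, so that $\frac1{K+1}\le\theta\le1$ and $n(1-\theta)\le Kr$. For $|A|=r$ and $X=|A\cap S|$, (3) gives

$$\mathbb EX^2=\sum_{i\in A}\mathbb P(i\in S)\sum_{j\in A}\mathbb P(j\in S\mid i\in S)\le\Big(1+\frac{Kr}n\Big)\mathbb EX=\frac{\mathbb EX}{\theta}.$$

By Cauchy–Schwarz, $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge\theta\,\mathbb EX$. By (4), this says $q_A\ge\theta s_A$. Therefore

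$$\sum_{|A|=r}e^{-mq_A}\le\sum_{|A|=r}\prod_{i\in A}p_i^\theta\le\frac1{r!}\Big(\sum_ip_i^\theta\Big)^r\le\Big(\frac er\sum_ip_i^\theta\Big)^r.$$

Apply Bernoulli's inequality $y^\theta\le\theta y+1-\theta$ at $y=rp_i$ and sum over $i$ to get

$$r^\theta\sum_ip_i^\theta\le\theta r\lambda+n(1-\theta)\le r(\lambda+K).$$

Thus $\frac er\sum_ip_i^\theta\le e(\lambda+K)r^{-\theta}\le e(\lambda+K)r^{-1/(K+1)}$. □

### C.3 Proof of Theorems 2.1 and 2.3(a) (Subcube Structure)

*Proof.* Suppose $\Lambda_m\to\mu\in(0,\infty)$. By (3),

$$n(1-K/n)^m\le\Lambda_m\le ne^{-m/(Kn)},$$

so $m=\Theta(n\ln n)$ and $\max_ip_i\le e^{-m/(Kn)}\to0$. By (5), $0\le\lambda-\Lambda_m\le\lambda K^2m/n^2=o(\lambda)$, so $\lambda\to\mu$. Once $\lambda\le\mu+1$, Lem. C.1 bounds the sum (2) by

$$T\le\sum_{r\ge1}r^2\left(\frac{e(\mu+1+K)}{r^{1/(K+1)}}\right)^r.$$

This series does not depend on $n$ and converges by the root test. Consequently,

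$$\varepsilon:=\frac{K^2m}{n^2}\,T=O\Big(\frac{\ln n}n\Big). \tag{6}$$

*The subcube.* The events $U_A$ and $V_A$ agree on any clause with $|A\cap S|\le1$. Indeed, neither occurs if $A\cap S=\varnothing$, and both say $D=\{i\}$ if $A\cap S=\{i\}$.

Suppose $\tau_A$ lies in exactly one of $\mathcal S$ and $\mathcal C$. Then one of the two events occurs for no clause, while the other occurs for some clause, which must have $|A\cap S|\ge2$. There are two choices for the absent event and $m$ choices for that clause. The other $m-1$ clauses independently avoid the absent event, whose probability is at least $q_A$. Hence

$$\mathbb P(\tau_A\in\mathcal S\,\triangle\,\mathcal C)\le2m\,\mathbb P(|A\cap S|\ge2)\,(1-q_A)^{m-1}. \tag{7}$$

By (3), $\mathbb P(|A\cap S|\ge2)\le|A|^2K^2/(2n^2)$. Since $q_A\le\frac13$, we also have $(1-q_A)^{m-1}\le\frac32e^{-mq_A}$. Summing (7) over all $A$ gives

$$\mathbb P(\mathcal S\ne\mathcal C)\le\tfrac32\varepsilon=O(\ln n/n).$$

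*The Poisson limit.* For $z\in[0,1]$, expand $(1-z)^W=\sum_{A\subseteq F}(-z)^{|A|}$ and compare

$$\mathbb E(1-z)^W=\sum_A(-z)^{|A|}(1-s_A)^m,\qquad \prod_i(1-zp_i)=\sum_A(-z)^{|A|}e^{-ms_A}.$$

By (5) and $q_A\le s_A\le K|A|/n$, the two sums differ by at most $\sum_Ams_A^2e^{-ms_A}\le\varepsilon$. The product tends to $e^{-z\mu}$, because $\sum_ip_i\to\mu$ and $\max_ip_i\to0$. Thus

$$\mathbb E(1-z)^W\to e^{-z\mu}\qquad(0\le z\le1). \tag{8}$$

This is convergence of probability generating functions, so $W\Rightarrow\mathrm{Poisson}(\mu)$. The variable $\log_2|\mathcal S|$ has the same limit, since it equals $W$ whenever $\mathcal S=\mathcal C$. □

### C.4 Proof of Theorems 2.2 and 2.3(b) (Uniqueness and Recovery)

*Proof.* *Optimal success.* A sample with scopes $S_1,\dots,S_m$ has likelihood $\prod_t[\nu(S_t)/(2^k-1)]$ under every target in $\mathcal S$, and likelihood zero under every other target. The posterior is therefore uniform on $\mathcal S$, and Bayes success is $\mathrm{Succ}_m$.

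By (1), $|\mathcal S|$ is a function of the pairs $(S_t,D_t)$, whose law does not depend on $\sigma$. A uniform guess from $\mathcal S$ thus succeeds with probability $\mathrm{Succ}_m$ for every target. Worst-case success never exceeds average success, so minimax success is also $\mathrm{Succ}_m$.

*Inside the window.* Let $0<\mu<\infty$. Then $|\mathcal S|=2^W$ with probability $1-o(1)$. Taking $z=1$ and $z=\frac12$ in (8) gives $\mathrm{Uniq}_m\to e^{-\mu}$ and $\mathrm{Succ}_m\to e^{-\mu/2}$.

*The tails.* Adding a clause can only shrink $\mathcal S$, so $\mathrm{Uniq}_m$ and $\mathrm{Succ}_m$ are nondecreasing in $m$. For fixed $\ell\in(0,\infty)$, let $m_\ell$ be the first clause count at which the clock is at most $\ell$. Since $(1-K/n)\Lambda_t\le\Lambda_{t+1}\le\Lambda_t$, we have $\Lambda_{m_\ell}\to\ell$, so the preceding step applies to $m_\ell$.

If $\Lambda_m\to\infty$, then eventually $m\le m_\ell$, and $\limsup\mathrm{Succ}_m\le e^{-\ell/2}$. If $\Lambda_m\to0$, then eventually $m\ge m_\ell$, and $\liminf\mathrm{Uniq}_m\ge e^{-\ell}$. Let $\ell\to\infty$ in the first case and $\ell\to0$ in the second. Since $\mathrm{Uniq}_m\le\mathrm{Succ}_m$, this completes Thm. 2.3(b).

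*The uniform model.* Substituting $\Lambda_m=e^{-x_n}$ gives the limits in Thm. 2.2. If $x_n\not\to+\infty$, some subsequence tends to an $x\in[-\infty,\infty)$, and along it $\mathrm{Succ}_m\to\exp(-e^{-x}/2)<1$. This proves the equivalence.

Finally, write a given level in $(0,1)$ as $\exp(-e^{-y})$. The uniqueness limit curve takes this value at $x=y$, and the recovery limit curve takes it at $x=y-\ln2$. Both curves are strictly increasing. By monotonicity in $m$, the level is first reached after

$$\frac{\ln n+y+o(1)}{\widetilde q_1}\qquad\text{and}\qquad\frac{\ln n+y-\ln2+o(1)}{\widetilde q_1}$$

clauses, respectively. The difference is $(1+o(1))\ln2\,(2^k-1)n/k$. □

## D Discussion and Limitations

**Sharpness.** The short proof loses nothing in the order of the error, since $\mathbb P(\mathcal S\ne\mathcal C)=\Theta(\ln n/n)$ for $0<\mu<\infty$. For the lower bound, reveal the positions and contents of the clauses with $|D|=1$. These determine $F$. Since $\mathbb P(|D|\ge2)=1-k/(2^k-1)\ge\frac13$, the probability that $W=2$ and at least $m/4$ clauses remain unrevealed tends to $e^{-\mu}\mu^2/2>0$.

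On that event the unrevealed clauses are conditionally independent, and each has $D=F$ with probability $\Omega(n^{-2})$. At least one does so with probability $\Omega(m/n^2)=\Omega(\ln n/n)$. Such a clause is violated by $\tau_F\in\mathcal C$.

**Limitations.** As in the source paper, $k$ is fixed, clauses are drawn with replacement, and the error constant depends on the position in the window. The constant supplied by Lem. C.1 is very large, so (6) gives no useful numerical estimate at small $n$. The source paper's general necessity principles, its comparison of allocations, and its experiments are separate from the window theorem and are not revisited here.
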